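# UNDECIDABILITY AND UNIVERSALITY FOR CONVEX SPECTRAL POLYNOMIALS OF COMPACT OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study homogeneous polynomials in the traces of the even powers of one compact self-adjoint operator. By a theorem of Borwein, Read, Lewis and Zhu, such a function is convex on the Hilbert–Schmidt class if it is convex on the diagonal operators. We show that this criterion cannot be made effective. In one fixed degree, convexity is undecidable, and no computable function of the coefficients bounds the size of the matrices needed to detect its failure. More precisely, the bounded sets that arise as the convexity region of a rational affine family of these polynomials are exactly the bounded intersections of recursively enumerable families of rational half-spaces. Matrices of order $n$ do test convexity approximately: for bounded coefficients, the worst-case error has exact order $1/n$ in each even degree at least six.

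*Mathematics Subject Classification.* Primary 47A75, 52A41; Secondary 03D35, 14P10, 90C25.

*Key words and phrases.* Spectral function, compact operator, unitarily invariant norm, trace polynomial, convexity, undecidability.

## 1. INTRODUCTION

Norms, penalties and barriers on spaces of operators are commonly built from eigenvalues, and the first thing to settle about such a function is whether it is convex. For matrices, the theorems of von Neumann [15] and Davis [6] reduce this question to diagonal matrices. Borwein, Read, Lewis and Zhu [5] carried the reduction over to compact operators, along with formulas for conjugates and subgradients. For a polynomial on matrices of a given size, Tarski's decision procedure [14] then finishes the matter. For compact operators a function of infinitely many variables remains. We ask whether the criterion of [5] can be sharpened to a finite test.

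We take a very simple class of spectral functions, the homogeneous polynomials in $\operatorname{tr}T^2,\operatorname{tr}T^4,\dots$. (Norms defined by polynomials are studied in [2, 3].) In each degree these functions form a finite-dimensional space. Furthermore, Görlach, Riener and Weisser [8] showed that the Hessian of a symmetric polynomial need only be tested at points whose number of distinct coordinates is bounded in terms of the degree. Nevertheless, no finite test exists. We determine all the bounded rational sections of the cones of convex polynomials in this class, and deduce that convexity is undecidable in one fixed degree. The degree is large, and we do not compute it. We also find the exact order of the error made by testing only $n\times n$ matrices.

The closest earlier results concern nonnegativity. Adapting a method of Hatami and Norine [10], Acevedo, Blekherman, Debus and Riener [1] proved that dimension-free trace inequalities in several matrices are undecidable. Debus and Schabert [7] recently proved this for a single matrix. Our Section 2 gives a parametric statement of the same kind as theirs, which we prove in full because we need its special form. The main new step is the passage from nonnegativity to convexity. In finite dimensions Ahmadi, Olshevsky, Parrilo and Tsitsiklis [4] made such a passage to prove NP-hardness. Like them, we add a convex form to dominate unwanted terms in a Hessian. Here, however, every function must be symmetric in all its variables, and every constant must be independent of the dimension. Upper bounds of order $1/n$ for polynomial optimization across dimensions appear in the work of Levin and Chandrasekaran [11]. For convexity we also prove a matching lower bound.

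The paper is arranged as follows. Section 2 encodes integers as multiplicities of eigenvalues. Section 3 turns the resulting inequality into a local Hessian estimate, and Section 4 turns that estimate into convexity of a homogeneous polynomial. The main theorems are in Section 5. Section 6 treats approximate tests, and Section 7 gives examples.

We first fix notation. As in [5], $B_p$ is the self-adjoint Schatten $p$-class and $\lambda(T)$ is the eigenvalue sequence of $T$. We write $H_n$ for the $n\times n$ Hermitian matrices, $\mathbf N=\{0,1,2,\dots\}$, and $\|\cdot\|$ for the norm of $\ell_2$. We regard $\mathbf R^n$ as a subspace of $\ell_2$. Put
$$q_j(x)=\sum_i x_i^{2j}\quad(j\ge1),\qquad\text{so that}\qquad q_j(\lambda(T))=\operatorname{tr}T^{2j}.$$
The functions $q_j$ are algebraically independent, and $\partial_1$ denotes partial differentiation with respect to $q_1$.

**Definition 1.1.** A *form of weight $m$* is a real linear combination $\phi$ of products $q_{j_1}\cdots q_{j_r}$ with $j_1+\dots+j_r=m$. We call $\phi\circ\lambda$ a *spectral form of degree $2m$*. Both are *rational* if the coefficients are rational. A *pencil* is a family
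$$\phi_t=\psi_0+t_1\psi_1+\dots+t_d\psi_d\qquad(t\in\mathbf R^d),$$
where the $\psi_i$ are rational forms of a common weight.

Davis's theorem says that a symmetric function $\phi$ is convex on $\mathbf R^n$ if and only if $\phi\circ\lambda$ is convex on $H_n$. By [5, Corollary 4.2], for $1<p<\infty$ a unitarily invariant function on $B_p$ is proper, convex and weakly lower semicontinuous if and only if its diagonal restriction has these properties on $\ell_p$. Forms and spectral forms are continuous, so
$$\phi\circ\lambda\text{ is convex on }B_2\iff\phi\text{ is convex on every }\mathbf R^n.\tag{1}$$
In this case we simply call $\phi$ convex. A spectral form of degree $2m$ that is positive away from $0$ is convex exactly when its $2m$-th root is a norm.

**Definition 1.2.** A set $C\subset\mathbf R^d$ is *effectively convex* if there is a recursively enumerable set $\mathcal H\subset\mathbf Z^{d+1}$ such that
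$$C=\{t:\ a_0+a_1t_1+\dots+a_dt_d\ge0\ \text{ for all }a\in\mathcal H\}.$$

Given $x,h\in\mathbf R^n$, we write $\phi'$ and $\phi''$ for the first two derivatives of $\phi$ at $x$ in the direction $h$, and we put
$$|h|_x^2=\sum_i x_i^2h_i^2 .$$
The positive constants $c,K$, and those implied by $O(\cdot)$, may change from line to line. They never depend on the vectors involved or on the dimension.

**Lemma 1.3.** *Let $\phi$ be a form. For $\|x\|\le1$ we have $\phi=O(1)$, $\phi'=O(\|h\|)$ and $\phi''=O(\|h\|^2)$. If $\phi$ does not involve $q_1$, then $\phi'=O(|h|_x)$ and $\phi''=O(|h|_x^2)$.*

**Proof** We have $0\le q_j\le1$, $q_1'=2\langle x,h\rangle$, $q_1''=2\|h\|^2$ and $|h|_x\le\|h\|$. For $j\ge2$,
$$|q_j'|=2j\Big|\sum_i x_i^{2j-2}\,x_ih_i\Big|\le 2j\,|h|_x,\qquad 0\le q_j''\le2j(2j-1)|h|_x^2 .$$
Now apply the chain rule. ♣

**Lemma 1.4.** *If a form satisfies $\partial_1\phi(x)<0$ at some $x\in\mathbf R^n$, then $\phi(x,\pm\delta)<\phi(x,0)$ for small $\delta>0$. In particular, $\phi$ is not convex.*

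**Proof** We have $\phi(x,\pm\delta)=\phi(x,0)+\delta^2\partial_1\phi(x)+O(\delta^4)$. ♣

**Assumption 1:** In Sections 2–4, $C\subset\mathbf R^d$ is a fixed bounded, effectively convex set. Estimates stated for $t\in C$ are uniform in $t$.

## 2. INTEGERS AS MULTIPLICITIES

We use the Davis–Putnam–Robinson–Matiyasevich theorem [12]: every recursively enumerable subset of $\mathbf N^r$ is the projection of the zero set in $\mathbf N^k$ of an integer polynomial, for some $k\ge r$.

**Lemma 2.1.** *There is an integer polynomial $G_t(u)$ in $(t,u)\in\mathbf R^d\times\mathbf R^k$, affine in $t$, such that $G_t(0)=0$ and*
$$C=\{t\in\mathbf R^d:\ G_t(u)\ge0\text{ for all }u\in\mathbf N^k\}.$$

**Proof** Write integers as differences of natural numbers. We obtain an integer polynomial $Q$ and a linear map $a:\mathbf Z^k\to\mathbf Z^{d+1}$ with
$$\mathcal H=\{a(u):u\in\mathbf N^k,\ Q(u)=0\}.$$
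Choose an integer $b\ge1$ with $C\subset[-b,b]^d$, and set
$$G_t(u)=a_0(u)+\sum_{i=1}^dt_ia_i(u)+b\,Q(u)^2\sum_{i=0}^da_i(u)^2 .$$
The zeros of $Q$ give exactly the inequalities defining $C$. At any other $u\in\mathbf N^k$ we have $Q(u)^2\ge1$ and $|a_i(u)|\le a_i(u)^2$, so $G_t(u)\ge0$ throughout $[-b,b]^d$. ♣

**Proposition 2.2. (Nonnegativity)** *There is a pencil $P_t=Mq_1+A_t$ with the following properties.*

(i) *$M$ is a rational form, positive away from $0$, and $A_t$ is a pencil. Neither involves $q_1$.*

(ii) *If $t\in C$, then $P_t\ge0$ on every $\mathbf R^n$.*

(iii) *If $t\notin C$, then $P_t(z)<0$ for some finitely supported $z$.*

**Proof** Consider the $k+2$ nodes $0,\frac12,1,2,\dots,k$. Put $e=2k+3$ and
$$w(y)=y\,(y-\tfrac12)^2\prod_{j=1}^k(y-j)^2 ,$$
a polynomial of degree $e$. For $1\le j\le k$, Hermite interpolation gives a rational polynomial $\nu_j$ of degree at most $e$ that equals $1$ at $j$, vanishes at the other nodes, and has derivative zero at every node. In particular $y^2$ divides $\nu_j$.

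For $y\ge0$ let $[y]$ be a nearest node. Then
$$|\nu_j(y)-\nu_j([y])|\le Kw(y),\qquad |\nu_j(y)|+|\nu_j([y])|\le K(y^2+y^e).\tag{2}$$
The first estimate holds near the nodes by the orders of vanishing, near infinity by the degrees, and elsewhere because $w$ is bounded away from zero. For the second, note that $\nu_j([y])=0$ when $y<\frac14$.

For a finite nonnegative sequence $y=(y_i)$ define
$$N_j=\sum_i\nu_j(y_i),\qquad u_j=\sum_i\nu_j([y_i]),$$
$$W=\sum_iw(y_i),\qquad R=1+\sum_i(y_i^2+y_i^e).$$
Then $u\in\mathbf N^k$, and (2) gives $\|N-u\|\le KW$ and $\|N\|+\|u\|\le KR$. Let $g$ be the degree of $G$. By the mean value theorem there is a positive integer $K_0$ such that
$$|G_t(N)-G_t(u)|\le K_0WR^g$$
for all $y$ and all $t\in C$. Consequently
$$\Gamma_t(y):=G_t(N)+K_0WR^g\ \ge\ G_t(u)\ \ge\ 0\qquad(t\in C).$$
The function $\Gamma_t$ is a polynomial in the power sums $\sum_iy_i^j$, $1\le j\le e$, and its coefficients are rational affine functions of $t$. The first power sum enters only through $W$. It therefore appears linearly, with coefficient $K_0w_1R^g$, where $w_1>0$ is the coefficient of $y$ in $w$.

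For $z\ne0$ substitute $y_i=z_i^2\,q_2(z)/q_3(z)$. The power sums become $q_j\,(q_2/q_3)^j$, which are homogeneous of degree zero. Hence, for a large integer $r$,
$$P_t:=q_3^{\,r}\,\Gamma_t(y)$$
is a pencil of weight $3r$. It satisfies (i) and (ii), with $M=K_0w_1R^gq_2q_3^{r-1}$.

Suppose $t\notin C$. Choose $u\in\mathbf N^k$ with $G_t(u)<0$, and note that $u\ne0$. Let $y$ consist of $u_j$ copies of $j$ for each $j$, together with $8\sum_ju_j(j^3-j^2)$ copies of $\frac12$. Then $\sum y_i^2=\sum y_i^3>0$. Thus $z_i=\sqrt{y_i}$ satisfies $q_2(z)=q_3(z)$, and the substitution returns this same $y$. Since $W=0$ and $N=u$, we get $P_t(z)<0$. ♣

## 3. A HESSIAN ESTIMATE

By Lemma 1.4, convexity forces $\partial_1\phi\ge0$. We therefore integrate a positive multiple of $P_t$ with respect to $q_1$. The multiple is chosen so that the mixed terms in the Hessian can be absorbed in a square. Define the pencil
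$$E_t=M^4q_1^2+2M^3A_tq_1=(MP_t)^2-(MA_t)^2 .$$

**Proposition 3.1. (Local estimate)** *If $t\notin C$, then $\partial_1E_t(z)<0$ for some finitely supported $z$. If $t\in C$, then at every $z$ with $\|z\|\le1$, and in every direction $h$,*
$$E_t''\ \ge\ c\,(E_t')^2-K|h|_z^2 .\tag{3}$$

**Proof** The first statement follows from $\partial_1E_t=2M^3P_t$.

Let $t\in C$ and put $U=MP_t=M^2q_1+MA_t$, so that $U\ge0$. Lemma 1.3 gives
$$U'=M^2q_1'+O(|h|_z),$$
$$U''=2M^2\|h\|^2+4MM'q_1'+O(|h|_z^2).$$
Since $M'=O(|h|_z)$, the first formula implies
$$UMM'q_1'=P_tM'\cdot M^2q_1'=P_tM'U'+O(|h|_z^2).$$
Therefore
$$\begin{aligned}(U^2)''&=2(U')^2+4UM^2\|h\|^2+8P_tM'U'+O(|h|_z^2)\\&\ge (U')^2-16P_t^2(M')^2-K|h|_z^2\\&\ge (U')^2-K|h|_z^2 .\end{aligned}$$
The form $(MA_t)^2$ does not involve $q_1$. Lemma 1.3 thus yields
$$E_t''\ge(U')^2-K|h|_z^2,\qquad E_t'=2UU'+O(|h|_z).$$
The second relation gives $(E_t')^2\le K\big((U')^2+|h|_z^2\big)$, and (3) follows. ♣

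Since $q_2''=12|h|_z^2$, the function $E_t+Kq_2$ is convex on the unit ball when $t\in C$. It remains to obtain homogeneity and global convexity.

## 4. HOMOGENIZATION

Symmetry prevents us from adding a distinguished homogenizing variable. Instead, we let the largest coordinate play that role, and we work near the coordinate axes. Closeness to an axis is measured by
$$\Delta=q_1^2-q_2=\sum_{i\ne j}x_i^2x_j^2 .$$
Let $m-1\ge1$ be the weight of $E_t$, and put
$$\beta=\Delta^m+(36q_2)^m .$$

**Lemma 4.1.** *For $\|x\|=1$ we have $\beta\ge2^{-m}$ and*
$$(\beta^m)''\ge c\,\big(\Delta^{m-1}\|h\|^2+|h|_x^2\big).$$

**Proof** The first claim follows from $\Delta+q_2=1$. Since $(\beta^m)''\ge m\beta^{m-1}\beta''$, it suffices to prove the second claim with $\beta$ in place of $\beta^m$. We have $\Delta''\ge4\|h\|^2-12|h|_x^2$, and hence
$$\beta''\ge m\Delta^{m-1}\big(4\|h\|^2-12|h|_x^2\big)+12m\cdot36^mq_2^{m-1}|h|_x^2 .$$
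If $q_2\le\frac1{36}$, then every $x_i^2\le\frac16$, so $\beta''\ge2m\Delta^{m-1}\|h\|^2$. This is enough, because $\Delta\ge\frac{35}{36}$ and $|h|_x\le\|h\|$. If $q_2>\frac1{36}$, then
$$\beta''\ge4m\Delta^{m-1}\|h\|^2+420m|h|_x^2 .\qquad ♣$$

Regard $E_t$ as a polynomial $E_t[q_1,\dots,q_{m-1}]$. With $v=q_{m+1}/q_m$, define
$$F_t=q_m^{2m-2}\,q_{m+1}\;E_t\big[q_1-v,\ q_2-v^2,\ \dots,\ q_{m-1}-v^{m-1}\big].$$
The powers of $v$ that occur are at most $m-1$, so the denominators cancel. Thus $F_t$ is a pencil of weight $2m^2$, which is also the weight of $\beta^m$.

Split a vector as $x=(x_0,z)$, so that $q_j(x)=x_0^{2j}+q_j(z)$. Then $F_t(x)$ is a polynomial in $x_0,q_1(z),\dots,q_{m+1}(z)$. If we formally set the last two variables to zero, $v$ becomes $x_0^2$ and $q_j(x)-v^j$ becomes $q_j(z)$. We therefore have a polynomial identity
$$F_t(x_0,z)=x_0^sE_t(z)+q_m(z)\rho_1+q_{m+1}(z)\rho_2,\tag{4}$$
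where $s=4m^2-2m+2$, and $\rho_1,\rho_2$ are polynomials in $t,x_0,q_1(z),\dots,q_{m+1}(z)$.

**Lemma 4.2.** *For $t\in C$ and $\|x\|=1$,*
$$F_t''\ge-K\big(\Delta^{m-1}\|h\|^2+|h|_x^2\big).$$

**Proof** If every $|x_i|<\frac12$, then $\Delta\ge\frac34$, and Lemma 1.3 gives the result.

Otherwise, after a permutation and a change of sign, we may write $x=(x_0,z)$ with $\frac12\le x_0\le1$. Write $h=(h_0,\bar h)$ correspondingly. By (3), with the derivatives of $E_t$ taken at $z$ in the direction $\bar h$,
$$\begin{aligned}(x_0^sE_t(z))''&=x_0^sE_t''+2sx_0^{s-1}h_0E_t'+O(h_0^2)\\&\ge c(E_t')^2-K|h_0|\,|E_t'|-K\big(h_0^2+|\bar h|_z^2\big)\\&\ge-K\big(h_0^2+|\bar h|_z^2\big)\\&\ge-K|h|_x^2 .\end{aligned}$$

For $j\in\{m,m+1\}$, the function $q_j(z)$ and its first two derivatives in unit directions are $O(\|z\|^{2m-2})$. The functions $\rho_1,\rho_2$ and their first two derivatives in unit directions are bounded. So the last two terms of (4) have second derivative $O(\|z\|^{2m-2}\|h\|^2)$. Since
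$$\Delta(x)\ge2x_0^2\|z\|^2\ge\tfrac12\|z\|^2,$$
this is $O(\Delta^{m-1}\|h\|^2)$. ♣

**Theorem 4.3. (Convex pencils)** *For every sufficiently large integer $L$, the pencil $\phi_t=L\beta^m+F_t$ satisfies*
$$C=\{t\in\mathbf R^d:\ \phi_t\text{ is convex}\}.$$
*Furthermore, if $t\notin C$ then $\partial_1\phi_t(x)<0$ for some finitely supported $x$.*

**Proof** By Lemmas 4.1 and 4.2, a single large $L$ makes $\phi_t''\ge0$ on the unit sphere of every $\mathbf R^n$, for all $t\in C$. By homogeneity these forms are convex.

Now let $t\notin C$. Choose $z$ with $\partial_1E_t(z)<0$, and put $x=(1,\varepsilon z)$. Differentiating (4) with respect to $q_1(z)$ gives, as $\varepsilon\to0$,
$$\partial_1F_t(x)=\varepsilon^{2m-4}\,\partial_1E_t(z)+o(\varepsilon^{2m-4}).$$
On the other hand,
$$\partial_1(\beta^m)=2m^2\beta^{m-1}q_1\Delta^{m-1},$$
and at $x$ this has order $\varepsilon^{2m-2}$. Hence $\partial_1\phi_t(x)<0$ for small $\varepsilon>0$, and Lemma 1.4 applies. ♣

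## 5. THE CONE OF CONVEX SPECTRAL FORMS

**Theorem 5.1. (Sections)** *For a bounded set $C\subset\mathbf R^d$, the following are equivalent:*

(i) *$C$ is effectively convex;*

(ii) *there are rational spectral forms $f_0,\dots,f_d$ of a common degree such that*
$$C=\{t\in\mathbf R^d:\ f_0+t_1f_1+\dots+t_df_d\text{ is convex on }B_2\}.$$

*For any $p\in[1,\infty)$, the same equivalence holds on $B_p$, with forms that involve only the traces $\operatorname{tr}T^{2j}$ with $2j\ge p$.*

**Proof** Theorem 4.3 and (1) show that (i) implies (ii).

Conversely, let $\phi_t$ be the pencil underlying (ii). By (1) and continuity, $t\in C$ if and only if $\phi_t''\ge0$ for all $n$ and all $x,h\in\mathbf Q^n$. Each such condition is an affine inequality in $t$, with rational coefficients that can be computed from $(x,h)$. This proves (i).

For $p\le2$ we have $B_p\subset B_2$, so (1) holds with $B_p$ in place of $B_2$, and there is nothing more to prove.

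For $p>2$, the analogue of (1) holds for the stated forms by [5, Corollary 4.2]. Thus (ii) again implies (i). For the other direction, choose an integer $r\ge p/2$ and replace the pencil of Theorem 4.3 by
$$x\mapsto\phi_t(|x_1|^r,|x_2|^r,\dots).$$
This replaces each $q_j$ by $q_{rj}$. If $t\in C$, then $\phi_t$ is convex and even in each coordinate, and so is nondecreasing in the modulus of each coordinate. The composition is therefore convex. If $t\notin C$, the strict inequality of Lemma 1.4 survives the substitution, so the composition is not convex. ♣

**Theorem 5.2. (Undecidability)** *Let $S$ be any recursively enumerable set of positive integers. There are spectral forms $f_0,f_1,f_2$, of a common degree and with integer coefficients, such that each form*
$$g_i=i^2f_0+if_1+f_2\qquad(i=1,2,\dots)$$
*is positive away from $0$, and $g_i$ is convex on $B_2$ if and only if $i\notin S$.*

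*Consequently there is a fixed degree $D$ for which no algorithm decides whether a spectral form of degree $D$ with integer coefficients is convex, or whether it is the $D$-th power of a norm.*

**Proof** Let $C$ consist of the points $t\in[0,1]^2$ satisfying
$$t_2-\frac{2t_1}{j}+\frac1{j^2}\ \ge\ \frac1{4j^4}\qquad\text{for all }j\in S .$$
This set is effectively convex. At $t=(1/i,1/i^2)$ the left side equals $(1/i-1/j)^2$. This is zero when $i=j$, and at least $(j(j+1))^{-2}\ge1/(4j^4)$ otherwise. Hence $(1/i,1/i^2)\in C$ exactly when $i\notin S$.

Apply Theorem 4.3. On the unit sphere $\beta\ge2^{-m}$, and $F_t$ is bounded uniformly for $t\in[0,1]^2$. So for large $L$, all the forms $\phi_t$ with $t\in[0,1]^2$ are positive away from $0$. Clearing denominators gives $f_0,f_1,f_2$. For the last statement, take $S$ to be nonrecursive. ♣

**Corollary 5.3. (No computable dimension bound)** *Take $S$ nonrecursive in Theorem 5.2. For every computable function $r$ on the positive integers, with positive integer values, there are infinitely many $i$ such that $g_i$ is convex on $H_{r(i)}$ but not on $B_2$.*

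**Proof** Otherwise, with finitely many exceptions, $i\notin S$ would be equivalent to convexity of $g_i$ on $H_{r(i)}$. The latter is a first-order sentence about the real numbers, and Tarski's algorithm [14] decides every such sentence. Then $S$ would be recursive. ♣

## 6. APPROXIMATE TESTS

Although matrices of bounded size cannot certify convexity, they come close. Let $\delta_m(n)$ be the infimum of those $\delta\ge0$ with the following property:

> If a spectral form $f$ of degree $2m$ is convex on $H_n$, and the absolute values of its coefficients sum to at most $1$, then $f+\delta\,(\operatorname{tr}T^2)^m$ is convex on $B_2$.

In this section constants may depend on $m$.

**Theorem 6.1. (Optimal rate)** *We have $\delta_2(n)=0$ for $n\ge2$. For each $m\ge3$ there are constants $c,K>0$ such that*
$$\frac cn\le\delta_m(n)\le\frac Kn\qquad(n\ge1).$$

**Proof** By Davis's theorem and (1), we may work with sequences. On the unit sphere,
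$$2m\|h\|^2\le(q_1^m)''\le2m(2m-1)\|h\|^2.\tag{5}$$

*Degree four.* Suppose $aq_1^2+bq_2$ is convex on $\mathbf R^2$. Taking $x=(1,0)$ and $h=(0,1)$ gives $a\ge0$. Taking $x=(1,1)$ and $h=(1,-1)$ gives $2a+3b\ge0$. So the form is a nonnegative combination of $q_2$ and $3q_1^2-2q_2$. The first of these is convex. For the second, put $v_i=x_ih_i$. In any dimension,
$$\begin{aligned}\tfrac1{12}(3q_1^2-2q_2)''&=\|x\|^2\|h\|^2+2\Big(\sum v_i\Big)^2-2\sum v_i^2\\&\ge\Big(\sum|v_i|\Big)^2+\Big(\sum v_i\Big)^2-2\sum v_i^2\\&=\sum_{i\ne j}\big(|v_iv_j|+v_iv_j\big)\ \ge\ 0 .\end{aligned}$$

*The upper bound.* Let $\phi$ be convex on $\mathbf R^n$, with coefficients normalized as above. Let $x,h$ be finitely supported unit vectors. Then $\phi''$ is a polynomial, with bounded coefficients, in the quantities
$$\sum_ix_i^{2j},\qquad\sum_ix_i^{2j-1}h_i,\qquad\sum_ix_i^{2j-2}h_i^2\qquad(1\le j\le m),\tag{6}$$
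all of which lie in $[-1,1]$. In particular $\phi''\ge-K$, which with (5) settles the cases $n\le2$.

For $n\ge3$ put $r=\lfloor n/3\rfloor$, and order the coordinates so that $|x_i|$ is nonincreasing. Keep the first $r$ coordinates of $x$ and $h$. Choose $\xi,\eta\in\mathbf R^2$ with the same Gram matrix as the two remaining tails. Replace those tails by $r$ copies of $\xi/\sqrt r$ and of $\eta/\sqrt r$ respectively.

The new vectors lie in $\mathbf R^n$, and the quantities (6) with $j=1$ are unchanged. Every coordinate of the old or new tail of $x$ has square at most $1/r$. Hence the other quantities in (6) change by at most $2/r$. Convexity on $\mathbf R^n$ now gives $\phi''\ge-K/n$ at the original pair, and (5) yields the upper bound.

*The lower bound.* Put $\mu=m-2\ge1$ and
$$\psi_t=tq_1^m+q_1^\mu q_2\qquad(t\in\mathbf R).$$
The form $\psi_0$ is not convex. To see this, let $y$ be a unit vector with $N$ equal coordinates. Then
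$$\psi_0(1,0)=1,\qquad\psi_0(0,y)=1/N,\qquad\psi_0(1,y)\ge2,$$
so $\psi_0^{1/2m}$ violates the triangle inequality for large $N$. By (5) and Lemma 1.3, the set of $t$ for which $\psi_t$ is convex is therefore an interval $[\tau,\infty)$ with $0<\tau<\infty$.

We claim that
$$\psi_\tau''\ge\frac cn\|h\|^2\qquad\text{for all }x,h\in\mathbf R^n\text{ with }\|x\|=1.\tag{7}$$
Given (7), inequality (5) shows that $\psi_{\tau-c/n}$ is convex on $\mathbf R^n$ for a smaller constant $c<\tau$. Its coefficients sum to at most $1+\tau$, and we must add at least $(c/n)q_1^m$ to make it convex. This gives the lower bound.

To prove (7), write $q=q_2(x)$ and
$$\alpha=m\tau+\mu q,\qquad\kappa=m(m-1)\tau+\mu(\mu-1)q,\qquad b=\tfrac23\mu .$$
Let $Z$ be the diagonal matrix with entries $\alpha+6x_i^2$, and let $x^3=(x_i^3)$. The chain rule gives
$$\tfrac12\psi_\tau''=\langle Zh,h\rangle+2\kappa\langle x,h\rangle^2+8\mu\langle x,h\rangle\langle x^3,h\rangle.\tag{8}$$
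We have $6x^3=Zx-\alpha x$ and $\langle Zx,x\rangle=\alpha+6q$. So on the hyperplane $\langle x,h\rangle=1$, the right side of (8) equals
$$\langle Z(h+bx),h+bx\rangle-b^2(\alpha+6q)-2b\alpha+2\kappa .$$
Its minimum over this hyperplane is
$$\Lambda(q,\sigma)=\frac{(1+b)^2}{\sigma}-b^2(\alpha+6q)-2b\alpha+2\kappa,\qquad\text{where }\sigma=\langle Z^{-1}x,x\rangle .$$
With $\theta=\max_ix_i^2\le\sqrt q$, we have
$$\begin{aligned}\sigma&=\frac1\alpha\Big(1-\sum_i\frac{6x_i^4}{\alpha+6x_i^2}\Big)\le\frac1\alpha\Big(1-\frac{6q}{\alpha+6\theta}\Big)\\&\le\frac1\alpha\Big(1-\frac{6q}{\alpha+6\sqrt q}\Big)=:\sigma_*(q).\end{aligned}\tag{9}$$

Every pair $(q,\sigma_*(q))$ with $0\le q\le1$ is a limit of attained pairs. Indeed, take $x_1^2=\sqrt q$ and spread the remaining mass equally over more and more coordinates. Since $\psi_\tau$ is convex, the continuous function $\Lambda_*(q)=\Lambda(q,\sigma_*(q))$ is nonnegative on $[0,1]$.

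At $q=0$ and $q=1$ we have $1/\sigma_*=\alpha+6q$, and so $\Lambda_*\ge\alpha\ge m\tau$. Hence there is $\varepsilon>0$ such that
$$\Lambda(q,\sigma)\ge\Lambda_*(q)\ge\tau\qquad\text{whenever }q\notin[\varepsilon,1-\varepsilon].$$
If $q\in[\varepsilon,1-\varepsilon]$, then $\theta\le\sqrt{1-\varepsilon}$. The Cauchy–Schwarz inequality in $\mathbf R^n$ gives
$$q-\theta^2\ge\frac{(1-\theta)^2}{n}\ge\frac cn .$$
Thus $\sqrt q-\theta\ge c/n$, and (9) gives $\sigma_*(q)-\sigma\ge c/n$. Since $\sigma\le\sigma_*\le1/(m\tau)$, it follows that $\Lambda(q,\sigma)\ge\Lambda_*(q)+c/n\ge c/n$.

In both cases, scaling $h$ and using (8) when $\langle x,h\rangle=0$, we obtain
$$\psi_\tau''\ge\frac cn\langle x,h\rangle^2\qquad(h\in\mathbf R^n).$$
Equation (8) also gives $\psi_\tau''\ge m\tau\|h\|^2-K\langle x,h\rangle^2$. Together these imply $m\tau\|h\|^2\le(1+Kn)\psi_\tau''$, which proves (7). ♣

## 7. EXAMPLES

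On $H_n$, the convex spectral forms of a given degree make up a semialgebraic cone. The first two examples show how different the cone on $B_2$ is.

**Example 7.1. (A noncomputable best constant)** Let $S$ be a recursively enumerable, nonrecursive set of positive integers. As in Specker's construction [13], the number
$$\omega=1-\sum_{j\in S}4^{-j}$$
is not computable, but it is the limit of a computable decreasing sequence of rationals. So $[0,\omega]$ is effectively convex. By Theorem 5.1 there are rational spectral forms $f_0,f_1$ such that $f_0+tf_1$ is convex on $B_2$ exactly when $0\le t\le\omega$.

**Example 7.2. (All compact convex sets in one degree)** *For each $d$ there is a degree $D(d)$ such that every compact convex set in $\mathbf R^d$ equals*
$$\{t:\ f_0+t_1f_1+\dots+t_df_d\text{ is convex on }B_2\}$$
*for some spectral forms $f_i$ of degree $D(d)$ with real coefficients.*

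We use an effective version of the universal convex sets of Grząślewicz [9]. List computably all the rational affine functions $l_1,l_2,\dots$ on $\mathbf R^d$ whose coefficients have absolute sum at most $1$. For a set $I$ of positive integers, put $s_I=\sum_{j\in I}4^{-j}$. Let $C$ consist of the points $(u_1,u_2,t)\in[0,1]^2\times[-1,1]^d$ such that
$$l_j(t)+16^{j+1}\big(u_2-2s_Ju_1+s_J^2\big)\ge0$$
for all finite sets $J$ and all $j\in J$. This set is bounded and effectively convex.

At $(u_1,u_2)=(s_I,s_I^2)$ the expression in parentheses is $(s_I-s_J)^2$. If $j\in I$, its infimum over the finite sets $J\ni j$ is zero. If $j\notin I$, then $|s_I-s_J|\ge\frac23 4^{-j}$, and the constraint holds throughout the cube. So the fibre of $C$ over $(s_I,s_I^2)$ is
$$\{t\in[-1,1]^d:\ l_j(t)\ge0\text{ for all }j\in I\}.$$
By separation, every closed convex subset of the cube is such a fibre. Now apply Theorem 5.1 once to $C$, fix $(u_1,u_2)$, and rescale $t$.

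Our last example shows that the integrality of multiplicities is essential.

**Example 7.3. (Diffuse spectra)** Replace sequences by integrable simple functions on $(0,\infty)$, and put $q_j(x)=\int x^{2j}$. The integrals corresponding to (6) range over the convex cone generated by the vectors
$$\big(\xi^{2j},\ \xi^{2j-1}\eta,\ \xi^{2j-2}\eta^2\big)_{j=1}^m,\qquad(\xi,\eta)\in\mathbf R^2 .$$
By Carathéodory's theorem, each point of this cone is a nonnegative combination of at most $3m$ generators. Convexity of a form of weight $m$ is therefore a first-order condition on its coefficients. By [14], the convex forms in this setting make up a semialgebraic cone, and membership is decidable for rational forms. This parallels the decidability of normalized trace inequalities proved in [1].
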